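# Minimax Density Estimation with Quasi-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional density estimation in a model with $d$ parameters whose likelihood is a quasi-concave function of the parameter, or a sum of $K$ such functions. These models can have arbitrarily large metric entropy and VC dimension, and maximum likelihood and $\rho$-estimators can fail on them. We construct proper estimators that first estimate the likelihood values at the data points and then refit the parameter from $O(d)$ convex constraints. They attain squared Hellinger error $O(d\log(eKn/d)/n)$ for every covariate distribution, need no smoothness or boundedness, and tolerate misspecification. For $K=1$, a multi-stage refinement removes the logarithm in total variation, so that $O((d+\log(1/\delta))/\epsilon^2)$ samples suffice. Matching lower bounds show that these rates are exact. The logarithm is necessary in Hellinger distance for every $K$, and in total variation precisely when $K\ge2$.

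## 1 Introduction

We wish to learn the law of a response $Y$ given a covariate $X$ using a model of the form

$$Y\mid X=x\ \sim\ p_\theta(\cdot\mid x),\qquad p_\theta(y\mid x)=\sum_{k=1}^K g_k(\theta,x,y).\tag{1}$$

The parameter $\theta$ ranges over a nonempty convex set $\Theta\subseteq\mathbb R^d$, and each $p_\theta(\cdot\mid x)$ is a probability density with respect to a $\sigma$-finite measure $\nu$. The functions $g_k$ are known, finite and nonnegative. Our only structural assumption is that they are *quasi-concave* in the parameter: every set $\{\theta\in\Theta: g_k(\theta,x,y)\ge u\}$ is convex. We call (1) a *$(d,K)$-model*.

For $K=1$, the assumption says that the likelihood of a single observation is unimodal. This covers exponential families, but also heavy-tailed softmax models, discrete choice with Cauchy utilities, and noisy linear classifiers with any number of labels. Larger $K$ allows a latent variable with $K$ states, as in a mixture of experts. The likelihood of a whole sample can have many local maxima even when $K=1$.

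Given $n$ i.i.d. observations, we ask whether the number of parameters controls the estimation error in every such model, and at what rate.

Several general theories bound the error of density estimation. Estimators built from tests are governed by metric entropy [7, 21], which is usually bounded through compactness and smoothness assumptions. Minimum distance estimators have total variation error $O(\sqrt{V/n})$ when the sets $\{p_\theta>p_{\theta'}\}$ have VC dimension $V$ [16, 27], and they have recently been adapted to Hellinger distance [13]. The $\rho$-estimators of [3, 4] have squared Hellinger error $O(V\log(en/V)/n)$ on VC-subgraph classes of dimension $V\le n$. This approach covers regression in one-parameter exponential families [5], finite mixtures of VC-subgraph classes [22] and logistic autoregressive models [17]. Sample compression gives nearly optimal rates for Gaussian mixtures [2], but a scheme has to be found for each base family.

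These theories do not answer our question, because neither entropy nor VC dimension is bounded over $(2,1)$-models (Proposition 2.6). We know of no earlier sample complexity bound that is finite over this class. The closest result is that of Daniely and Shalev-Shwartz [15], who learn *noiseless* linear multiclass predictors by compression, with no dependence on the number of labels. In their setting, every observed label has true likelihood one and therefore supplies a convex constraint on $\theta$. In a stochastic model, the true likelihood values are unknown and can have any order of magnitude.

**Contributions.** We determine, up to universal constants, the smallest error that can be guaranteed with probability $3/4$ in the worst well-specified $(d,K)$-model. For all $n\ge d$, it is the minimum of $1$ and the following quantity.

| | squared Hellinger distance | squared total variation |
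|---|---|---|
| $K=1$ | $\frac dn\log\frac{en}{d}$ | $\frac dn$ |
| $K\ge2$ | $\frac dn\log\frac{eKn}{d}$ | $\frac dn\log\frac{eKn}{d}$ |

The result has three parts.

- We show that almost all likelihood values at the sample points can be estimated within a constant factor. This reduces the model to a short list of candidates, and gives proper estimators with oracle inequalities in both distances.
- For $K=1$, we remove the logarithm in total variation. The estimator repeatedly simulates constraints from its current fit, and it passes through a family of divergences between Hellinger distance and total variation.
- We prove matching lower bounds, which also apply to improper estimators that know the covariate distribution. For $K=1$, they match along the whole family of divergences.

**Technical notations.** The observations $Z_i=(X_i,Y_i)$ are i.i.d. The covariate has an unknown law $P_X$, and the response has a conditional $\nu$-density $p^\star$ that need not belong to the model. We write $p(z)=p(y\mid x)$ for $z=(x,y)$. Unmarked integrals are taken with respect to $P_X\otimes\nu$. We set $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\|p-q\|_1=\int|p-q|$, which is twice the total variation distance. The letter $C$ denotes a universal constant that may change between occurrences, and $t\ge1$ is a confidence parameter. We put $[m]=\{1,\dots,m\}$ and $s=3d+1$. The sample spaces are standard Borel, and $\Theta$ and the $g_k$ are Borel. The appendix contains the proofs.

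## 2 Estimation with Likelihood Constraints

Our estimators have two building blocks. One turns lower bounds on the likelihood into a parameter, and the other selects among finitely many parameters.

Lower bounds are enough because densities are normalized. For any two conditional densities,

$$\|p-q\|_1=2\int(p-q)_+ .\tag{2}$$

Hence a density that rarely falls below $p$ is close to $p$.

**Definition 2.1 (Likelihood constraint).** The constraint $(z,k,u)$ is the convex set $\{\theta\in\Theta:g_k(\theta,z)\ge u\}$. We call $u$ its level. For convex sets $S_i\subseteq\Theta$ and an index set $R$, we write $S_R=\Theta\cap\bigcap_{i\in R}S_i$.

The minimum-norm point of an intersection of closed convex sets is determined by $d$ of them. This fact underlies scenario optimization [10], and it gives a monotone compression scheme in the sense of [6]. Our constraints need not be closed, so we use the following variant.

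**Lemma 2.2 (Stable center).** One can assign to each nonempty convex set $S\subseteq\mathbb R^d$ a point $c(S)\in S$ with the following property. For any finite family $(S_i)_{i\in F}$ of convex subsets of $\Theta$ with $S_F\neq\emptyset$, there is a set $I\subseteq F$ with $|I|\le s$ such that

$$c(S_R)=c(S_F)\qquad\text{whenever } I\subseteq R\subseteq F .$$

We call $c(S_F)$ the *center* of the family and $I$ a *basis*. Next we specify how errors are measured. For $a,b\ge0$, let $\Delta(a,b)=(a-b)/(a+b)$, with $\Delta(0,0)=0$.

**Definition 2.3 (Clipped divergence).** For $\lambda\in(0,1]$, let

$$D_\lambda(p,q)=\int|p-q|\,\min\{|\Delta(p,q)|,\lambda\}.$$

Clipping goes back to Huber's robust test [19]. A closely related interpolation between Hellinger distance and total variation governs private hypothesis testing [11].

**Lemma 2.4 (Comparison of divergences).** For all conditional densities $p,q,f$ and all $\lambda\in(0,1]$:

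1. $h^2(p,q)\le D_1(p,q)\le2h^2(p,q)$;
2. $D_\lambda(p,q)\le\min\{D_1(p,q),\ \lambda\|p-q\|_1\}$;
3. $\|p-q\|_1\le\sqrt{2D_\lambda(p,q)}+D_\lambda(p,q)/\lambda$;
4. $D_\lambda(p,q)\le6D_\lambda(p,f)+6D_\lambda(f,q)$.

To compare two candidates $p,q$ using $m$ observations, let $\phi$ be $\Delta(q,p)$ clipped to $[-\lambda,\lambda]$, and put

$$T_\lambda(p,q)=\frac1m\sum_{i=1}^m\Big(\phi(Z_i)-\int\phi(X_i,y)\,\frac{p(y\mid X_i)+q(y\mid X_i)}2\,\nu(\mathrm dy)\Big).\tag{3}$$

This statistic is antisymmetric in $(p,q)$ and does not involve $P_X$. For $\lambda=1$, the integral vanishes and (3) is the statistic of [26]. We combine it with the min-max rule of $\rho$-estimation [4].

**Lemma 2.5 (Selection from a list).** Let $\mathcal L$ be a fixed finite set of conditional densities, and let $\widehat p$ minimize $p\mapsto\max_{q\in\mathcal L}T_\lambda(p,q)$ over $\mathcal L$. With probability at least $1-e^{-t}$,

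$$D_\lambda(\widehat p,p^\star)\le C\Big(\min_{p\in\mathcal L}D_\lambda(p,p^\star)+\frac{\log|\mathcal L|+t}m\Big).$$

One might hope to skip the list and apply such a rule to the whole model. The next result, which adapts the Cantor class of [14, 15], shows why this can fail.

**Proposition 2.6 (Unbounded complexity in dimension two).** For each $n$, there is a $(2,1)$-model without covariates that has the following properties.

1. It contains at least $2^n$ densities at mutual $L_1$ distance at least $1$.
2. Its subgraphs, and its sets $\{p_\theta>p_{\theta'}\}$, both have VC dimension at least $n$.
3. For some $p^\star$ in the model, almost surely there is a parameter $\theta$ with $\|p_\theta-p^\star\|_1=1$ that maximizes the likelihood of each of the $n$ observations.

The parameter in the last statement is both a maximum likelihood estimator and a $\rho$-estimator. Its likelihood values at the sample points are correct, however, and these values are what we will use.

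## 3 Finite Reduction

We now reduce a $(d,K)$-model to a finite list. Take $m\ge8s$ observations, and define

$$\gamma=s/m,\qquad G=\{0\}\cup\{e^{\gamma j}:j\in\mathbb Z\},\qquad \Lambda=4s\log(eKm/s).$$

The first step works with vectors of likelihood values. Let

$$\mathcal V=\{v\in G^m:\ \text{some }\theta\in\Theta\text{ has }p_\theta(Z_i)\ge v_i\text{ for all }i\}.$$

With $\chi(a,b)=\Delta(a,b)+\Delta(a,b)^2/10$, choose a *pilot* $\widehat v\in\mathcal V$ such that

$$\Upsilon(\widehat v)\le\inf_{v\in\mathcal V}\Upsilon(v)+1,\qquad\text{where}\quad\Upsilon(v)=\sup_{v'\in\mathcal V}\sum_{i=1}^m\chi(v_i',v_i).\tag{4}$$

For the analysis, fix any $\bar\theta\in\Theta$, and write $\bar p=p_{\bar\theta}$ and $\alpha=D_1(\bar p,p^\star)$. The estimators do not use these quantities.

**Proposition 3.1 (Likelihood values on the sample).** With probability at least $1-2e^{-t}$, the inequalities

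$$\widehat v_i/2\le\bar p(Z_i)\le4\widehat v_i\tag{5}$$

hold for all but $C(m\alpha+\Lambda+t)$ indices $i\in[m]$.

Proposition 3.1 leaves only a few relevant levels at each observation. For $a\ge0$, define

$$W(a)=\{0\}\cup\big(G\cap[\gamma a/K,\ a/\gamma]\big).$$

For $w\in[0,\infty)^m$, consider all families of at most $s$ constraints $(Z_i,k,u)$ with $u\in W(w_i)$ that have a nonempty intersection. Let $\mathcal L(w)$ be the set of densities $p_\theta$ for which $\theta$ is the center of such a family.

**Proposition 3.2 (Short list).** For every $w$, we have $\log|\mathcal L(w)|\le\Lambda$. With probability at least $1-3e^{-t}$, the list $\mathcal L(\widehat v/2)$ contains a density $q$ with

$$\|q-\bar p\|_1\le C\Big(\alpha+\frac{\Lambda+t}m\Big).$$

The pilot depends on the entire sample, so the usual compression bound does not apply directly to $\mathcal L(\widehat v/2)$. The proof finds a density that also lies in the list built from the values $\bar p(Z_i)$, where that bound does apply. Selecting from $\mathcal L(\widehat v/2)$ with fresh observations gives our first main result.

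**Theorem 3.3 (Oracle inequalities).** Let $n\ge d$ and $\varepsilon^2=(d\log(eKn/d)+t)/n$. In every $(d,K)$-model, there are estimators $\widehat\theta,\widetilde\theta\in\Theta$ such that, for all $P_X$ and $p^\star$, each of the following holds with probability at least $1-e^{-t}$:

$$h^2(p_{\widehat\theta},p^\star)\le C\Big(\inf_{\theta\in\Theta}h^2(p_\theta,p^\star)+\varepsilon^2\Big),\tag{6}$$

$$\|p_{\widetilde\theta}-p^\star\|_1\le C\Big(\inf_{\theta\in\Theta}\|p_\theta-p^\star\|_1+\varepsilon\Big).\tag{7}$$

We give three groups of examples. None requires a bound on the parameters, the covariates or the number of possible responses.

**Example 3.4 (Deformed softmax).** Let $g:\mathbb R\to[0,\infty]$ be convex and nondecreasing, and let

$$p_\theta(y\mid x)=g\big(\langle\theta,\varphi(x,y)\rangle-\Psi_x(\theta)\big).$$

Here $\Psi_x(\theta)$ is the smallest shift that makes the total mass at most one, and we assume that it yields a finite-valued probability density on $\Theta$. The epigraph of $\Psi_x$ is convex, so the argument of $g$ is concave in $\theta$. This is therefore a $(d,1)$-model. It includes the tempered softmax of [1], whose likelihood can decay polynomially and is then not log-concave.

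**Example 3.5 (Choices, rankings and coarse data).** Let the noise $\xi\in\mathbb R^\ell$ have a density $f$ with $f^{-1/\ell}$ convex, such as a multivariate Student or Cauchy density. Borell's theorem [8] states that its law $Q$ satisfies $Q((1-\tau)B+\tau B')\ge\min\{Q(B),Q(B')\}$ for nonempty Borel sets $B,B'$ and $\tau\in[0,1]$. Let $M_x$ be a known matrix, and suppose that $Y$ reveals which cell of a countable convex partition contains $M_x\theta+\xi$. The probability of each cell is then quasi-concave in $\theta$. This covers the top choice and the full ranking in random utility models, and it extends the Gaussian coarse data model of [18].

**Example 3.6 (Mixture of experts).** For $x\in\mathbb R^\ell$, let

$$g_k(\theta,x,y)=\frac{e^{\langle a_k,x\rangle}}{\sum_{j}e^{\langle a_j,x\rangle}}\cdot\frac{\tau_k}{\sqrt{2\pi}}\exp\Big(-\frac12\big(\tau_ky-\langle b_k,x\rangle\big)^2\Big),\qquad\tau_k>0 .$$

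Each $g_k$ is log-concave in $\theta=(a,b,\tau)$, and $d=K(2\ell+1)$. Theorem 3.3 gives the squared Hellinger rate $K\ell\log(en)/n$. In contrast with the analysis of maximum likelihood in [25], the parameter set need not be compact, and the variances need no lower bound.

## 4 Sharp Rates

We first improve Theorem 3.3 for $K=1$, and then show that no further improvement is possible.

The logarithm in Theorem 3.3 pays for choosing a basis among many constraints. Suppose instead that we have a fit $p_0$ and simulate constraints with levels at most slightly above $p_0$. A parameter close to the fit violates few of them. The number of relevant centers then depends on the number of violations, and not on the total number of constraints.

Let $K=1$, and let $p_0$ belong to the model. Given $A\ge1$, $0<\lambda\le1/A$ and $2m$ fresh observations, one *refinement step* proceeds as follows.

1. Put $r=\lceil\lambda m\rceil$ and $b=8A\lambda r+t$. For $i\in[r]$, draw $Y_i'\sim p_0(\cdot\mid X_i)$, and draw $U_i$ uniformly from $[0,(1+A\lambda)p_0(Y_i'\mid X_i)]$. Let $S_i=\{\theta:p_\theta(Y_i'\mid X_i)\ge U_i\}$.
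2. Form the list consisting of $p_0$ and all densities $p_{c(S_F)}$ with $F\subseteq[r]$, $|F|\ge r-b$ and $S_F\ne\emptyset$.
3. Select $p_1$ from this list by Lemma 2.5, using level $\lambda$ and the last $m$ observations.

**Proposition 4.1 (Refinement).** There is a universal constant $C_0\ge1$, independent of $A$, such that with probability at least $1-3e^{-t}$,

$$D_\lambda(p_1,p^\star)\le C_0\Big(\frac{D_{A\lambda}(p_0,p^\star)}A+\alpha+\frac{d\log(2+A\lambda^2m/d)+t}m\Big).$$

For a large constant $A$, the step lowers the clipping level and contracts the inherited error. Iterating it gives our second main result.

**Theorem 4.2 (Rate at every clipping level).** Let $n\ge d$ and $\sqrt{d/n}\le\lambda\le1$. In every $(d,1)$-model, there is a randomized estimator $\widehat\theta\in\Theta$ such that, for all $P_X$ and $p^\star$, with probability at least $1-e^{-t}$,

$$D_\lambda(p_{\widehat\theta},p^\star)\le C\Big(\inf_{\theta\in\Theta}h^2(p_\theta,p^\star)+\frac{d\log(2+\lambda^2n/d)+t}n\Big).$$

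**Corollary 4.3 (Total variation without a logarithm).** In every $(d,1)$-model, there is a randomized estimator $\widehat\theta\in\Theta$ with the following property. Whenever $\inf_\theta h^2(p_\theta,p^\star)\le(d+t)/n$, with probability at least $1-e^{-t}$,

$$\|p_{\widehat\theta}-p^\star\|_1\le C\sqrt{(d+t)/n}.$$

Thus the models of Examples 3.4 and 3.5 can be learned to total variation $\epsilon$, with confidence $1-\delta$, from $O((d+\log(1/\delta))/\epsilon^2)$ samples. The next theorem supplies the matching lower bounds.

**Theorem 4.4 (Lower bounds).** There is a universal constant $c_0>0$ for which the following holds. Let $n\ge d$, and let $P_X$ be uniform on $[d]$.

1. For each $\lambda\in[\sqrt{d/n},1]$, there is a $(d,1)$-model, continuous in $\theta$, in which every estimator $\widehat p$ satisfies
$$D_\lambda(\widehat p,p^\star)\ge c_0\frac dn\log\Big(2+\frac{\lambda^2n}d\Big)$$
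with probability at least $1/3$, for some $p^\star$ in the model.
2. For each $K\ge2$, there is a $(d,K)$-model in which every estimator $\widehat p$ satisfies
$$4h^2(\widehat p,p^\star)\ge\|\widehat p-p^\star\|_1^2\ge c_0\min\Big\{1,\frac dn\log\frac{eKn}d\Big\}$$
with probability at least $1/3$, for some $p^\star$ in the model.

By Lemma 2.4, part 1 with $\lambda=1$ and $\lambda=\sqrt{d/n}$ gives the lower bounds in the first row of the table in Section 1. Part 2 gives those in the second row. In particular, one binary latent variable is enough to make the logarithm necessary in total variation.

**Remark 4.5 (Limitations).** Our results concern sample complexity, and we do not claim that the estimators run in polynomial time. The rates are worst-case over models, so a particular model may be easier. Finally, (7) tolerates misspecification in total variation, whereas Corollary 4.3 measures it in Hellinger distance. We do not know whether the logarithm can be removed from (7) when $K=1$.

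---

Appendices A–C prove the results in the order in which they appear. Appendix D treats measurability.

## A Proofs of Section 2

Lemma 2.2 needs a form of Katchalski's theorem [20], for which we include a short proof.

**Lemma A.1 (Affine hull of an intersection).** Consider finitely many convex sets in $\mathbb R^d$ with a common point. At most $2d$ of them have an intersection with the same affine hull as the full intersection. Here the intersection of no sets is $\mathbb R^d$.

*Proof of Lemma A.1.* We use induction on $d$, and take the common point to be $0$. If the full intersection has an interior point, no set is needed. This covers $d=0$.

Otherwise, choose an inclusion-minimal family $(S_i)_{i\in J}$ whose interiors have no common point. We claim that $\bigcap_{i\in J}S_i$ lies in a subspace $L'$ of codimension at least $|J|/2$. If $|J|=1$, the single set has empty interior and lies in a hyperplane.

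If $|J|\ge2$, the interiors are nonempty. Separate their product from the diagonal of $(\mathbb R^d)^J$. This gives vectors $a_i$, not all zero, with $\sum_ia_i=0$ and $\sum_i\langle a_i,\theta_i\rangle\le0$ for all $\theta_i\in S_i$. Setting all but one $\theta_i$ to zero shows that $\langle a_i,\cdot\rangle\le0$ on $S_i$. If $a_i\ne0$, the inequality is strict on the interior of $S_i$. Since $\sum_ia_i=0$, all these functionals vanish on $\bigcap_{i\in J}S_i$.

Consider a relation $\sum_i\beta_ia_i=0$ with $\beta\ge0$ and some nonzero term. The interiors of the sets with $\beta_ia_i\ne0$ have no common point, so by minimality every term is nonzero. In particular, every $a_i$ is nonzero. Given an arbitrary relation $\beta$, subtracting $\min_i\beta_i$ from all coefficients produces a nonnegative relation with a zero coefficient, which must therefore be zero. Hence all relations are constant, and the $a_i$ have rank $|J|-1\ge|J|/2$. This proves the claim.

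Now apply the induction hypothesis inside $L'$ to the sets $S_i\cap L'$. It selects at most $2d-|J|$ sets, to which we add those in $J$. ∎

*Proof of Lemma 2.2.* Let $L$ be the affine hull of $S$. Consider the pairs $(\theta,\tau)\in L\times(0,1]$ such that the open ball in $L$ with center $\theta$ and radius $\tau$ lies in $S$. They form a nonempty convex set that is closed in $L\times(0,1]$. The function $\|\theta\|_2^2+1/\tau$ is strictly convex and has compact sublevel sets. It therefore has a unique minimizer over these pairs, and we let $c(S)$ be the first component of that minimizer.

The property is trivial for $F=\emptyset$. Otherwise, let $L$ be the affine hull of $S_F$, and let $v$ be the optimal value for $S_F$. Lemma A.1 provides a set $I_1$ of at most $2d$ indices that determines $L$.

Let $Q_i$ be the convex set of pairs in $L\times(0,1]$ whose ball lies in $S_i$. The sets $Q_i$, $i\in F$, have a common point, but none in the convex set of pairs with objective value below $v$. Apply Helly's theorem in $L\times\mathbb R$, which has dimension at most $d+1$. It gives a set $I_2$ of at most $d+1$ indices whose constraints already exclude all values below $v$.

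Let $I=I_1\cup I_2$, adding an arbitrary index if this set is empty. If $I\subseteq R\subseteq F$, then $S_R$ has affine hull $L$. The optimal pair for $S_F$ is feasible for $S_R$, and no feasible pair has a smaller value. Uniqueness gives $c(S_R)=c(S_F)$. ∎

*Proof of Lemma 2.4.* Write $\omega(a,b)=|a-b|\min\{|\Delta(a,b)|,\lambda\}$. Part 1 follows from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$, and part 2 is immediate. For part 3, use the Cauchy–Schwarz inequality with $\int(p+q)=2$ on $\{|\Delta|\le\lambda\}$. On the complement, use $|p-q|=\omega(p,q)/\lambda$.

For part 4, let $a\le b$ and let $u$ be their midpoint. Both $|\Delta(a,u)|$ and $|\Delta(u,b)|$ are at least $|\Delta(a,b)|/3$. Hence both $\omega(a,u)$ and $\omega(u,b)$ are at least $\omega(a,b)/6$. The function $\omega$ increases as its arguments move apart. Thus any $f\ge u$ has $\omega(a,f)\ge\omega(a,u)$, and any $f\le u$ has $\omega(f,b)\ge\omega(u,b)$. Integration completes the proof. ∎

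*Proof of Lemma 2.5.* We first show that, for $a,b\ge0$ and $|\phi|\le\lambda$,

$$|\phi|\,|a-b|\le b\phi^2/4+3\omega(a,b).\tag{8}$$

If $|\Delta(a,b)|\ge\min\{\lambda,1/3\}$, then $\omega(a,b)\ge\lambda|a-b|/3$, which suffices. Otherwise $a\le2b$, and we may assume $b>0$. Then $\omega(a,b)\ge(a-b)^2/(3b)$, and (8) follows from $|\phi||a-b|\le b\phi^2/4+(a-b)^2/b$.

Fix $p,q$, and put $D=D_\lambda(p,q)$ and $D^\star=D_\lambda(p,p^\star)$. The function $\phi$ in (3) satisfies $\int\phi\,(q-p)=D$ and $\int\phi^2(p+q)\le D$. By (8), we have $\int|\phi||p^\star-p|\le D/4+3D^\star$. If $\xi$ denotes one summand of (3), it follows that

$$\mathbb E\xi=\int\phi\,(p^\star-p)-\frac D2\le3D^\star-\frac D4,\qquad\mathbb E\phi(Z)^2\le\frac54D+3D^\star.\tag{9}$$

By Jensen's inequality, the centering term in (3) has second moment at most $D/2$. Hence $\mathbb E\xi^2\le\frac72D+6D^\star$. Since $|\xi|\le2$ and $e^x\le1+x+x^2$ for $|x|\le1$,

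$$\mathbb Ee^{\xi/28}\le\exp\big((4D^\star-D/8)/28\big).$$

Now let $p$ be the member of $\mathcal L$ closest to $p^\star$, and put $\beta=4D^\star+28(\log|\mathcal L|+t)/m$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,

$$T_\lambda(p,q)\le\beta-D_\lambda(p,q)/8\qquad\text{for all }q\in\mathcal L.$$

On this event, the choice of $\widehat p$ gives $T_\lambda(\widehat p,p)\le\max_qT_\lambda(p,q)\le\beta$. Antisymmetry then yields $0\le2\beta-D_\lambda(p,\widehat p)/8$. Part 4 of Lemma 2.4 gives the claim. ∎

*Proof of Proposition 2.6.* For each $n$-element set $B\subseteq[2n]$, introduce a symbol $*_B$ and a distinct point $\theta_B$ on the unit circle. Let $\Theta$ consist of the open unit disc and these points. In the open disc, let $p_\theta$ be the uniform law $p^\star$ on $[2n]$. Let $p_{\theta_B}$ put mass $1/(2n)$ on each element of $B$, and mass $1/2$ on $*_B$. Every nonempty superlevel set is a single point, or the open disc together with some boundary points. It is therefore convex.

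The $\binom{2n}n\ge2^n$ densities $p_{\theta_B}$ have mutual $L_1$ distance at least $1$. Every subset of $[n]$ has the form $B\cap[n]$. Hence the subgraphs shatter $[n]\times\{1/(4n)\}$, and the sets $\{p^\star>p_{\theta_B}\}$ shatter $[n]$. Finally, a sample of size $n$ from $p^\star$ lies in some $B$, and $\theta_B$ has the third property. ∎

## B Proofs of Section 3

We first record the properties of the lists.

**Lemma B.1 (Size and rounding).** Let $w\in[0,\infty)^m$.

1. Each member of $\mathcal L(w)$ has a *description* consisting of at most $s$ triples. A triple gives an index $i$, a component $k$, and the rank of a level in $W(w_i)$. The descriptions lie in a fixed set of size at most $e^\Lambda$.
2. Given $\theta\in\Theta$, let $u_{ik}$ be the largest element of $W(w_i)$ that does not exceed $g_k(\theta,Z_i)$. Then
$$\sum_ku_{ik}\ge e^{-\gamma}\min\{p_\theta(Z_i),w_i/\gamma\}-\gamma w_i.\tag{10}$$

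*Proof of Lemma B.1.* We have $|W(a)|\le2+\gamma^{-1}\log(K/\gamma^2)\le2K/\gamma^3$. There are thus at most $2mK^2/\gamma^3$ triples. The number of sets of at most $s$ triples is at most $(2eK^2/\gamma^4)^s\le e^\Lambda$.

For part 2, round $\min\{g_k(\theta,Z_i),w_i/\gamma\}$ down to $G$, which loses a factor of at most $e^\gamma$. The result either belongs to $W(w_i)$ or is smaller than $\gamma w_i/K$. In both cases,

$$u_{ik}\ge e^{-\gamma}\min\{g_k(\theta,Z_i),w_i/\gamma\}-\gamma w_i/K.$$

Sum over $k$, using $\sum_k\min\{g_k,a\}\ge\min\{\sum_kg_k,a\}$. ∎

Write $\bar w_i=\bar p(Z_i)$. For a fixed description, whether it defines a member of $\mathcal L(\bar w)$, and which member it defines, depend only on the at most $s$ observations that it names. We can condition on these observations and use the independence of the others, as in [23].

*Proof of Proposition 3.1.* Fix a conditional density $q$, and put $D=D_1(q,\bar p)$. For $\lambda=1$ the centering term in (3) vanishes. Thus (9) shows that $\chi_q=\chi(q(Z),\bar p(Z))$ satisfies

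$$\mathbb E\chi_q\le3.3\alpha-D/8,\qquad\mathbb E\chi_q^2\le2D+4\alpha.$$

Consequently $\mathbb Ee^{\chi_q/16}\le e^{\alpha/4}$. Apply Markov's inequality conditionally for each description, and bound the terms of the named observations by $1.1$ each. With probability at least $1-e^{-t}$,

$$\sum_{i=1}^m\chi(q(Z_i),\bar w_i)\le4m\alpha+16(\Lambda+t)+1.1s\qquad\text{for all }q\in\mathcal L(\bar w).\tag{11}$$

We also have $\mathbb P(\bar p(Z)=0)\le\alpha$. So the number $N_0$ of indices with $\bar w_i=0$ satisfies $\mathbb Ee^{N_0}\le e^{2m\alpha}$, and $N_0\le2m\alpha+t$ with probability at least $1-e^{-t}$. Assume that both events occur.

Take $v\in\mathcal V$ and a parameter $\theta$ that witnesses its membership. Round the values $g_k(\theta,Z_i)$ as in Lemma B.1, with $w=\bar w$. The resulting $mK$ constraints all contain $\theta$. By Lemma 2.2, their center defines a density $q\in\mathcal L(\bar w)$, and by (10),

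$$q(Z_i)\ge e^{-\gamma}\min\{v_i,\bar w_i/\gamma\}-\gamma\bar w_i\qquad\text{for all }i.$$

Suppose that $\bar w_i>0$, and view $\Delta$ as the function $(x-1)/(x+1)$ of the ratio $x=v_i/\bar w_i$. Capping $x$ at $1/\gamma$ lowers this function by at most $2\gamma$. Multiplying $x$ by $e^{-\gamma}$ lowers it by at most $\gamma/2$, and replacing $x$ by $(x-\gamma)_+$ lowers it by at most $2\gamma$. Since $\chi$ is an increasing $1.2$-Lipschitz function of $\Delta$,

$$\chi(v_i,\bar w_i)\le\chi(q(Z_i),\bar w_i)+6\gamma.$$

If $\bar w_i=0$, the same inequality holds with $1.1$ in place of $6\gamma$. Using (11), the bound on $N_0$, and $m\gamma=s\le\Lambda$, we obtain

$$\sup_{v\in\mathcal V}\sum_i\chi(v_i,\bar w_i)\le C(m\alpha+\Lambda+t).$$

Let $\bar v\in\mathcal V$ be $\bar w$ rounded down to $G$. Replacing $\bar w_i$ by $\bar v_i$ changes each term by at most $\gamma$. Hence $\Upsilon(\bar v)\le C(m\alpha+\Lambda+t)$. The identity $\chi(a,b)+\chi(b,a)=\Delta(a,b)^2/5$ and (4) now give

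$$\frac15\sum_i\Delta(\widehat v_i,\bar v_i)^2\le\Upsilon(\bar v)+\Upsilon(\widehat v)\le2\Upsilon(\bar v)+1.$$

An index with $\bar v_i\notin[\widehat v_i/2,2\widehat v_i]$ contributes at least $1/9$ to the sum, so there are at most $C(m\alpha+\Lambda+t)$ such indices. Every other index satisfies (5), because $\bar v_i\le\bar w_i\le2\bar v_i$. ∎

*Proof of Proposition 3.2.* The size bound is part 1 of Lemma B.1. For a density $q$, let

$$B_q=\{z:q(z)<(1-2\gamma)\bar p(z)\},\qquad\pi_q=\int_{B_q}p^\star,$$

and let $N_q$ be the number of observations in $B_q$. Fix a description of a member $q$ of $\mathcal L(\bar w)$, and condition on the observations that it names. At least $m/2$ independent observations remain, so $\mathbb Ee^{-N_q}\le e^{-m\pi_q/4}$. A union bound shows that, with probability at least $1-e^{-t}$,

$$\pi_q\le4(N_q+\Lambda+t)/m\qquad\text{for all }q\in\mathcal L(\bar w).\tag{12}$$

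Assume (12) and the conclusion of Proposition 3.1. For each index $i$ satisfying (5), round the values $g_k(\bar\theta,Z_i)$ down to $W(\bar w_i)$. Each resulting level is zero or a grid point in

$$[\gamma\bar w_i/K,\ \bar w_i]\subseteq[\gamma\widehat v_i/(2K),\ 4\widehat v_i].$$

Since $\gamma\le1/8$, the level also belongs to $W(\widehat v_i/2)$.

These constraints all contain $\bar\theta$. By Lemma 2.2, their center defines a density $q$ that belongs to both $\mathcal L(\bar w)$ and $\mathcal L(\widehat v/2)$. By (10), we have $q(Z_i)\ge(1-2\gamma)\bar w_i$ at every index satisfying (5). Thus $N_q\le C(m\alpha+\Lambda+t)$.

Finally, use (2) and the inequality $\bar p\le2p^\star+2(\sqrt{\bar p}-\sqrt{p^\star})^2$ to obtain

$$\|\bar p-q\|_1\le4\gamma+2\int_{B_q}\bar p\le4\gamma+4\pi_q+4\alpha.$$

The claim follows from (12). ∎

*Proof of Theorem 3.3.* If $n<16s$ or $\varepsilon>1$, both bounds hold trivially for a large enough $C$. Otherwise, put $m=\lfloor n/2\rfloor$. Build $\mathcal L(\widehat v/2)$ from $m$ observations, and apply Lemma 2.5 to $m$ others. We use the confidence parameter $t+2$, so that the total failure probability is at most $4e^{-t-2}\le e^{-t}$. Note that $(\Lambda+t+2)/m\le C\varepsilon^2$.

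For (6), select with $\lambda=1$, and let $\bar\theta$ attain the infimum up to $1/n$. By Proposition 3.2 and Lemma 2.4, the list contains $q$ with $D_1(q,p^\star)\le C(\alpha+\varepsilon^2)$. Lemma 2.5 and part 1 of Lemma 2.4 give the bound.

For (7), select with $\lambda=\varepsilon$, and let $a=\|\bar p-p^\star\|_1$ attain the infimum up to $1/n$. Since $\alpha\le a$, the list contains $q$ with $\|q-p^\star\|_1\le C(a+\varepsilon^2)$. The selected density therefore satisfies $D_\lambda(p_{\widetilde\theta},p^\star)\le C(\varepsilon a+\varepsilon^2)$. By part 3 of Lemma 2.4, its $L_1$ error is at most $C(a+\varepsilon)$. ∎

## C Proofs of Section 4

Proposition 4.1 uses two consequences of Lemma 2.2. The first is the counting argument of Clarkson and Shor [12], also used in [24]. The second is the stable compression bound of [9].

**Lemma C.1 (Centers with few violations).** Let $S_1,\dots,S_r\subseteq\Theta$ be convex, and let $b>0$. There are at most $(e(1+b/s))^s$ distinct points $c(S_F)$ with $|F|\ge r-b$ and $S_F\ne\emptyset$.

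*Proof of Lemma C.1.* For each such point, fix a set $F$ that produces it and a basis $I\subseteq F$. Form a random set $R\subseteq[r]$ by including each index independently with probability $\pi=s/(s+b)$. On the event $I\subseteq R\subseteq F$, we have $c(S_R)=c(S_F)$. The events associated with distinct points are therefore disjoint. Each has probability at least $\pi^s(1-\pi)^b\ge(e(1+b/s))^{-s}$. ∎

**Lemma C.2 (Violation probability).** Let $S,S_1,\dots,S_r$ be i.i.d. likelihood constraints that all contain $\bar\theta$. With probability at least $1-e^{-t}$ over $S_1,\dots,S_r$,

$$\mathbb P_S\big(c(S_{[r]})\notin S\big)\le\eta:=4(2s+t)/r.$$

*Proof of Lemma C.2.* We may assume $\eta<1$, so that $r\ge2s$. Fix $2s$ disjoint blocks of indices, each of size $\lfloor r/(2s)\rfloor\ge r/(4s)$. A basis avoids at least $s$ blocks, and deleting $s$ such blocks leaves the center unchanged.

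Now fix any $s$ blocks, and compute the center without them. If its violation probability exceeds $\eta$, it satisfies all the deleted constraints with conditional probability at most $e^{-\eta r/4}$. There are at most $4^s$ choices of blocks, and $4^se^{-\eta r/4}\le e^{-t}$. ∎

*Proof of Proposition 4.1.* Write $\lambda'=A\lambda$ and $\mathcal E=D_{\lambda'}(p_0,\bar p)$. We first show that, with probability at least $1-2e^{-t}$, the list contains a density $q$ with

$$D_\lambda(q,\bar p)\le6\mathcal E/A+16(2s+t)/m.\tag{13}$$

If $\mathcal E>\lambda'^2$, take $q=p_0$. Lemma 2.4 gives $D_\lambda(p_0,\bar p)\le\lambda(\sqrt{2\mathcal E}+\mathcal E/\lambda')\le3\mathcal E/A$.

Suppose now that $\mathcal E\le\lambda'^2$, and put $f=(1+\lambda')p_0$. On $\{\bar p>f\}$, we have $\Delta(\bar p,p_0)\ge\lambda'/3$. Consequently,

$$\int(\bar p-f)_+\le3\mathcal E/\lambda',\qquad\int(f-\bar p)_+=\lambda'+\int(\bar p-f)_+\le4\lambda'.\tag{14}$$

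The triples $(X_i,Y_i',U_i)$ are i.i.d. With respect to the product of $P_X\otimes\nu$ and Lebesgue measure, they have constant density $1/(1+\lambda')$ on the region $\{0\le u\le f(z)\}$. By (14), each $S_i$ excludes $\bar\theta$ with probability at most $4\lambda'$.

Let $F=\{i:\bar\theta\in S_i\}$. Then $\mathbb Ee^{r-|F|}\le e^{8\lambda'r}$, so $r-|F|\le b$ with probability at least $1-e^{-t}$. On this event, $q=p_{c(S_F)}$ belongs to the list.

Replace each constraint that excludes $\bar\theta$ by $\Theta$, which is a constraint of level zero. The modified constraints are i.i.d., contain $\bar\theta$, and have intersection $S_F$. The center violates a new modified constraint $(z,1,u)$ exactly when the original level satisfies $q(z)<u\le\bar p(z)$. By Lemma C.2, with probability at least $1-e^{-t}$,

$$\frac1{1+\lambda'}\int\big(\min\{\bar p,f\}-q\big)_+\le\eta.$$

Together with (2) and (14), this gives $\|\bar p-q\|_1\le4\eta+6\mathcal E/\lambda'$. Multiplying by $\lambda$ and using $r\ge\lambda m$ proves (13).

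Next, $b\le8A\lambda^2m+8+t$. By Lemma C.1, the logarithm of the list size is at most

$$\log2+s+s\log(1+b/s)\le C\big(d\log(2+A\lambda^2m/d)+t\big).$$

Lemma 2.4 gives $\mathcal E\le6D_{\lambda'}(p_0,p^\star)+6\alpha$ and $D_\lambda(q,p^\star)\le6D_\lambda(q,\bar p)+6\alpha$. Since $r\le m$, the list is independent of the last $m$ observations, and Lemma 2.5 completes the proof. None of the constants depends on $A$. ∎

*Proof of Theorem 4.2.* The bound is trivial for $n<8d$, so assume $n\ge8d$. Let $\bar\theta$ attain the infimum up to $1/n$. Set $A=8C_0$ and $\lambda_j=A^j\lambda$, and let $J\ge0$ be the largest integer with $\lambda_J\le1$. Write $\ell=\log(2+\lambda^2n/d)$.

Use $\lfloor n/2\rfloor$ observations to compute the estimator in (6) with confidence parameter $t+1$. Call its density $p^{(J)}$. For $j=J-1,\dots,0$, obtain $p^{(j)}$ from $p^{(j+1)}$ by one refinement step on fresh data. This step uses level $\lambda_j$, block size $m_j=\lfloor n2^{-j-3}\rfloor$ and confidence parameter $t+j+3$. The output is $p^{(0)}$.

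The refinement steps use at most $n/2$ observations in total. Since $A\ge8$, we have $2^J\le\lambda^{-1/3}\le n^{1/6}$. Hence $n2^{-j-3}\ge1$ for $j<J$, and so $m_j\ge n2^{-j-4}$. The total failure probability is at most $e^{-t-1}+3\sum_{j\ge0}e^{-t-j-3}\le e^{-t}$.

Let $\mathcal E_j=D_{\lambda_j}(p^{(j)},p^\star)$. We have $\log(2+A\lambda_j^2m_j/d)\le\ell+(2j+1)\log A$. Since $A$ is a universal constant and $\ell\ge1$, Proposition 4.1 yields

$$\mathcal E_j\le\frac{\mathcal E_{j+1}}8+C\Big(\alpha+2^j(j+1)\frac{d\ell+t}n\Big),\qquad0\le j<J.$$

Moreover, $\lambda>A^{-J-1}$ implies $\log(2+n/d)\le\ell+2(J+1)\log A$. Thus (6) and Lemma 2.4 give

$$\mathcal E_J\le C\Big(\alpha+(J+1)\frac{d\ell+t}n\Big).$$

Unroll the recursion. Because $\sum_j8^{-j}2^j(j+1)$ converges, we obtain $\mathcal E_0\le C(\alpha+(d\ell+t)/n)$. ∎

*Proof of Corollary 4.3.* The claim is trivial if $d+t>n$. Otherwise, apply Theorem 4.2 with $\lambda=\sqrt{(d+t)/n}$. Since $d\log(3+t/d)\le C(d+t)$, we get $D_\lambda(p_{\widehat\theta},p^\star)\le C\lambda^2$. Part 3 of Lemma 2.4 bounds the $L_1$ error by $C\lambda$. ∎

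Both lower bounds follow from Fano's inequality, applied to one coordinate at a time.

**Lemma C.3 (Coordinatewise testing).** Let $M\ge16$, and let $f_1,\dots,f_M$ be densities with respect to a probability measure $\nu$ such that

$$\int(f_j-1)^2\,\mathrm d\nu\le\frac{d\log M}{4n}\qquad\text{for all }j.$$

Draw $\theta$ uniformly from $[M]^d$. Let $X$ be uniform on $[d]$, and let $Y\mid X=x\sim f_{\theta_x}$. With probability at least $1/3$, any estimator of $\theta$ from $n$ observations errs in at least $d/4$ coordinates.

*Proof of Lemma C.3.* Fix $x$ and condition on the other coordinates of $\theta$. Compare the law of the data with the law obtained by replacing $f_{\theta_x}$ with $1$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so the mutual information between $\theta_x$ and the data is at most

$$\frac nd\max_j\int(f_j-1)^2\,\mathrm d\nu\le\frac14\log M.$$

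By Fano's inequality, coordinate $x$ is wrong with probability at least $1-\frac14-\frac{\log2}{\log M}\ge\frac12$. The fraction of wrong coordinates lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. ∎

*Proof of Theorem 4.4.* For part 1, let $\kappa=\lambda^2n/d\ge1$. Let $M$ be the smallest integer with $M\ge16$ and $M\log M\ge4\kappa$. Take $\nu$ uniform on $[M]$ and $\Theta=[1,M]^d$, and define

$$p_\theta(y\mid x)=1-\lambda/M+\lambda\big(1-|\theta_x-y|\big)_+ .$$

The tent functions sum to one over $y$, so this is a density. It is continuous and quasi-concave in $\theta$. The densities $f_j$ given by the integer values $\theta_x=j$ satisfy $\int(f_j-1)^2\mathrm d\nu\le\lambda^2/M$, so Lemma C.3 applies.

Two distinct $f_j$ differ by $\lambda$ at two points, where $|\Delta|\ge\lambda/3$. Their clipped divergence is thus at least $2\lambda^2/(3M)$. Given $\widehat p$, estimate $\theta_x$ by the index of the $f_j$ closest to $\widehat p(\cdot\mid x)$. By part 4 of Lemma 2.4, each wrong coordinate contributes at least $\lambda^2/(18Md)$ to $D_\lambda(\widehat p,p_\theta)$. Hence, for some $\theta$, with probability at least $1/3$,

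$$D_\lambda(\widehat p,p_\theta)\ge\frac{\lambda^2}{72M}=\frac dn\cdot\frac{\kappa}{72M}.$$

It remains to check that $\kappa/M\ge\log(2+\kappa)/32$. If $M=16$, this follows from $\log(2+\kappa)\le2\kappa$. If $M>16$, minimality gives $4\kappa>(M-1)\log(M-1)\ge\frac14M\log M$. We conclude using $M^2\ge4\kappa\ge2+\kappa$.

For part 2, let $\kappa=n/d$. For $M\ge16$ and $a\in(0,1]$, take $\nu$ uniform on $\{-1,1\}^M$ and $\Theta=(0,M]^d$, and define

$$f_j(y)=1+ay_j,\qquad p_\theta(y\mid x)=f_{\lceil\theta_x\rceil}(y).$$

Distinct $f_j$ have $L_1(\nu)$ distance $a$. Suppose that $a^2\le\log M/(4\kappa)$. Lemma C.3 and nearest-neighbor decoding then give $\|\widehat p-p_\theta\|_1\ge a/8$ with probability at least $1/3$, for some $\theta$. We represent this family as a $(d,K)$-model in two ways.

First, if $K\ge16$, take $M=K$ and $a^2=\min\{1,\log K/(4\kappa)\}$. The components $g_k=f_k(y)\mathbf 1\{\lceil\theta_x\rceil=k\}$ are quasi-concave.

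Second, for any $K\ge2$, take $M=\lceil16\kappa^{1/4}\rceil$ and $a^2=\log M/(9\cdot17^3\kappa)$. Since $M^2\log M\le M^3\le17^3\kappa$, we have $3Ma\le1$. With $j=\lceil\theta_x\rceil$, put

$$g_1=2aj,\qquad g_2=1+ay_j-2aj,$$

and let the other components vanish. Both functions are nonnegative. The first is nondecreasing in $\theta_x$ and the second is nonincreasing, so both are quasi-concave. In this construction, $a^2$ is at least a constant multiple of $\log(e\kappa)/\kappa$.

The larger available value of $a^2$ is at least a constant multiple of $\min\{1,\log(eK\kappa)/\kappa\}$. Finally, the Cauchy–Schwarz inequality gives $\|p-q\|_1\le2h(p,q)$. ∎

## D Auxiliary Results

We check that the constructions above are universally measurable. For finitely many likelihood constraints, the event that their intersection has dimension at least $j$ is analytic. The Jankov–von Neumann theorem selects $j+1$ affinely independent points of the intersection in a universally measurable way. Taking the largest such $j$ gives a measurable parametrization of the affine hull, and hence a countable dense subset of it.

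A relatively open ball lies in a convex set if and only if a dense subset of the ball does. The minimizer in Lemma 2.2 is therefore the limit of a minimizing sequence obtained by countably many measurable operations. In (4), the set $G^m$ is countable and each event $\{v\in\mathcal V\}$ is analytic, so we may take the first admissible pilot in a fixed enumeration. All remaining choices are over finite lists.
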